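# Exact Efficiency Limits of Cost-Sharing Carbon Emission Prices in DC Electricity Markets with Price-Taking Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Carbon emission allocation is meant to steer energy storage (ES) and flexible loads toward socially better operation. This paper determines how well it can do so in the worst case. The setting is a lossless DC market with linear bids, free spill, backstop supply, and price-taking participants. Generators pay a fixed share of their emission cost, and the rest is recovered in each period through nodal emission prices. Let $\beta$ bound the ratio of a generator's unpaid emission cost to its bid.

First, on every topology, the best ratio of equilibrium to optimal social cost that an allocation rule can guarantee is exactly $(1+\beta)^2$. Emission prices proportional to the electricity prices attain it. Second, consider rules that see the physical data of the period, the merit order, and the dispatch at every demand, but not the bid values. They include carbon emission flow and Aumann-Shapley prices. One such rule is optimal on radial networks, but none has a finite guarantee over the networks on any topology with a cycle. Third, on radial networks with at least two buses, and against schedules with nonnegative net demand, Aumann-Shapley prices have the exact ratio $(1+\beta)/(1-\beta)$ for $\beta<1$ and no finite ratio otherwise. Finally, prediction-free ES bids attain the factor $(1+\beta)^2$ in real time, up to explicit additive terms.

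**Index Terms**—carbon emission allocation, Aumann-Shapley prices, energy storage, price of anarchy, real-time bidding

## Nomenclature

*A. Abbreviations*

- ES: Energy storage
- CEF: Carbon emission flow
- OPF: Optimal power flow
- LMP: Locational marginal price
- PoA: Price of anarchy

*B. Parameters*

- $\kappa,\ \alpha$: Carbon price, and the share of it paid by generators
- $b_j,\ r_j$: Bid of unit $j$, and its emission cost rate left to the demand side
- $\beta$: Upper bound on $r_j/b_j$
- $P_s,\ Q_s,\ \eta_s^c,\ \eta_s^d$: Power limit, energy capacity, and efficiencies of ES $s$

*C. Variables*

- $D$: Vector of nodal net demands
- $C,\ \mathcal E$: Bid cost and demand-side emission cost of the market dispatch
- $S,\ W$: Social cost of the market dispatch and of the best dispatch
- $\lambda,\ \psi,\ \gamma$: Vectors of LMPs, emission prices, and combined prices

## I. Introduction

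Electricity users are increasingly asked to answer for the emissions of the plants that serve them. The usual instrument is a nodal emission price. It is required to be *cost-sharing*, which means that the charges in each period add up to the emission cost being allocated. Once ES and flexible loads respond to this price, it also changes how the system runs. The central question is whether a rule can balance the account and still lead to good operation.

Many rules have been proposed. The CEF method traces emissions along power flows [2]. System-average and adjusted marginal emission rates are compared in [3], and a cost-sharing signal is learned from emission sensitivities in [4]. Xie and Chen [1] built a real-time market on Aumann-Shapley prices [5]. Their generators pay for half of their emissions, the other half goes to loads and ESs, and each ES bids without forecasts. They prove a revenue bound for an ES that faces exogenous prices. The benefit to the system is assessed by simulation.

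Such signals are known to mislead in some cases. An equilibrium model with the system-average signal is studied numerically in [6], and the experiments in [4] show load shifts that raise emissions. On the theoretical side, Cote and Sun [7] prove welfare theorems for marginal emission accounts. Those accounts balance only when generators and lines are also charged at marginal rates, so they do not recover a prescribed share from the demand side. Worst-case efficiency has been analyzed for cost sharing in resource allocation games [8] and for ES with market power [9]. To our knowledge, no worst-case bound on social cost is available for a cost-sharing emission price, and no result limits what all such prices can achieve.

This paper settles both points for lossless DC markets with price-taking participants, under the assumptions of Section II. The contributions are as follows.

*1) The Optimal Guarantee.* No cost-sharing rule guarantees a factor below $(1+\beta)^2$, even at its best equilibrium. Emission prices proportional to the LMPs achieve this factor at every equilibrium on every network. For the equal split of [1], the factor is at most 4.

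*2) A Dichotomy for Rules That Ignore Bid Values.* The rules in [1]–[4] use physical and dispatch data only. On radial networks, a new rule of this kind is optimal. On every topology with a cycle, every rule of this kind admits instances in which one ES multiplies both the social cost and the emissions by an arbitrarily large factor. Hence better tracing or better learning of emission sensitivities cannot yield a guarantee on meshed networks.

*3) Exact Efficiency of Aumann-Shapley Prices.* Their worst-case ratio against schedules with nonnegative net demand is determined for every topology. Under the equal split, the ratio on radial networks with at least two buses equals that of a market with no carbon charge at all.

*4) Real-Time Implementation.* With the optimal rule, the ES bids of [1] need no estimate of the emission price. The resulting market has a social cost guarantee with endogenous prices.

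Several tools are borrowed. Covering a budget by prices proportional to marginal costs is an old idea associated with Allais [10]. The upper bounds follow the variational-inequality method for the PoA [11]. The bound for the best equilibrium combines the potential of Aumann-Shapley prices [12] with the argument of [13]. The real-time analysis uses Lyapunov drift [14], which was applied to networked storage in [15].

Section II gives the model, and Section III the efficiency results. Section IV treats real-time bidding. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Market Model with Shared Emission Responsibility

The period length is 1. The period index $t\in\{1,\dots,T\}$ is dropped when only one period is involved.

### A. Market Clearing

The topology is a connected simple graph $G$ with $n$ buses. Each line $l$ has a positive reactance and a limit $K_l\in(0,\infty]$. Each period has fixed loads $d\ge0$ and a finite list of units. Unit $j$ has a bus, a capacity $\overline P_j\in(0,\infty]$, a fuel cost $g_j\ge0$, and an emission rate $\sigma_j\ge0$. Every bus has a unit of unlimited capacity, which may represent load shedding. Surplus power can be spilled at no cost.

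Fix a carbon price $\kappa>0$ and a generator share $\alpha\in[0,1)$. The social cost rate of unit $j$ splits into its bid and a remainder:
$$b_j=g_j+\alpha\kappa\sigma_j,\qquad r_j=(1-\alpha)\kappa\sigma_j .$$
Fix a finite $\beta$ with $0<\beta\le(1-\alpha)/\alpha$, and admit all units that satisfy
$$r_j\le\beta b_j. \tag{1}$$
For $\alpha>0$ and $\beta=(1-\alpha)/\alpha$, condition (1) always holds. The restriction $\kappa\sigma_j\le\rho g_j$ corresponds to $\beta=(1-\alpha)\rho/(1+\alpha\rho)$.

Given a net demand $D\in\mathbb R^n$, the market solves a lexicographic OPF as in [1]:
$$
\begin{aligned}
\operatorname*{lex\,min}_{p,\,\xi}\quad&(b\cdot p,\ r\cdot p)\\
\text{s.t.}\quad&0\le p\le\overline P,\quad \xi\ge0,\quad z_i=\sum_{j\text{ at }i}p_j-\xi_i-D_i,\\
&\sum_i z_i=0,\qquad \Big|\sum_iA_{li}z_i\Big|\le K_l\quad\forall l .
\end{aligned}\tag{2}
$$
Here $\xi$ is the spill, $z$ is the net injection, and $A$ contains the power transfer distribution factors.

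Let $C(D)$ and $\mathcal E(D)$ be the two optimal values. The social cost of this dispatch is $S=C+\mathcal E$. Let $W(D)$ be the minimum of $(b+r)\cdot p$ under the same constraints.

By parametric linear programming [16], these functions are continuous and piecewise linear. The functions $C$ and $W$ are also convex and nondecreasing, and
$$C(0)=0,\qquad 0\le\mathcal E\le\beta C,\qquad C\le W\le S\le(1+\beta)C. \tag{3}$$
The LMP vectors are the subgradients $\lambda\in\partial C(D)$. They are nonnegative.

### B. Allocation Rules

A *rule* takes the network, the units of the period, the net demand $D$, and an LMP vector. It returns a nonempty set of admissible emission price vectors $\psi$, each of which is cost-sharing:
$$\psi\cdot D=\mathcal E(D). \tag{4}$$
Loads and ESs at bus $i$ face the combined price $\gamma_i=\lambda_i+\psi_i$.

A rule is *price-blind* if its output depends only on:

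- the net demand and the network;
- the locations, capacities, and emission rates of the units;
- the merit order, that is, the ranking of the bids;
- the map from every demand vector in $\mathbb R^n$ to the optimal solutions of (2).

Such a rule knows all flows and all marginal emission rates, at actual and hypothetical demands. It lacks only the numerical bids.

The *Aumann-Shapley prices* are
$$\psi=\int_0^1\nu(y)\,dy,\qquad \nu(y)\in\partial\mathcal E(yD). \tag{5}$$
Here $\partial\mathcal E(Y)$ is Clarke's generalized gradient [17]. It is the convex hull of the gradients of the full-dimensional affine pieces of $\mathcal E$ that contain $Y$. Definition (5) agrees with [1] whenever the derivatives used there exist. For all but finitely many $y$, we have $\nu(y)\cdot D=\frac{d}{dy}\mathcal E(yD)$, so (4) holds. This rule is price-blind.

### C. Equilibrium and Efficiency

Participant $s$ chooses $x_s\in X_s$. It then withdraws $u_{st}(x_s)\in\mathbb R^n$ in period $t$ and bears a private cost $h_s(x_s)\ge0$. Thus $D_t=d_t+\sum_su_{st}(x_s)$.

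A participant is *convex* if $X_s$ is nonempty, compact, and convex, and $h_s$ and all components of $u_{st}$ are continuous and convex. It is *linear* if, in addition, each $u_{st}$ is affine.

An ES has no private cost. It changes its stored energy by $x_{st}\in[-P_s/\eta_s^d,\ \eta_s^cP_s]$ and withdraws
$$u_s(x_{st})=\max\{x_{st}/\eta_s^c,\ \eta_s^dx_{st}\}$$
at its bus. Its stored energy stays in $[0,Q_s]$ and ends no lower than it starts. This model excludes simultaneous charging and discharging. Every ES is convex, and a lossless ES is linear.

An *equilibrium* consists of choices $x_s$, LMPs $\lambda_t\in\partial C_t(D_t)$, and admissible emission prices $\psi_t$, such that each $x_s$ minimizes
$$\sum_t\gamma_t\cdot u_{st}(x_s)+h_s(x_s)$$
at these prices. Its *cost* is $\sum_tS_t(D_t)+\sum_sh_s(x_s)$. The benchmark is
$$\mathrm{OPT}=\inf_{x^*}\Big\{\sum_tW_t(D_t^*)+\sum_sh_s(x_s^*)\Big\}.$$
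Let $\mathrm{OPT}^+$ be the same infimum over schedules with $D_t^*\ge0$ for all $t$. These include the schedule in which ESs are the only participants and all of them are idle.

An *instance on $G$* specifies reactances, limits, periods, units satisfying (1), loads, and participants. The PoA of a rule on $G$ is the least $R$ such that every equilibrium of every instance on $G$ costs at most $R\cdot\mathrm{OPT}$. It is infinite if there is no such $R$. The ratio $\mathrm{PoA}^+$ is defined with $\mathrm{OPT}^+$, so $\mathrm{PoA}^+\le\mathrm{PoA}$.

## III. Efficiency of Carbon Emission Allocation

### A. The Optimal Guarantee

The function $\mathcal E$ need not be convex, so its local slopes say little about large changes of demand. We therefore price a convex substitute. Let $H$ be convex, nondecreasing, and piecewise linear, with
$$\mathcal E\le H\le\beta C. \tag{6}$$
Then $H(0)=0$, so every $\mu\in\partial H(D)$ satisfies $\mu\cdot D\ge H(D)\ge\mathcal E(D)$. Hence we can set
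$$\psi=c\mu,\qquad c\in[0,1],\qquad c\,\mu\cdot D=\mathcal E(D). \tag{7}$$
Two choices of $H$ are used.

*1) LMP-Proportional Rule:* Take $H=\beta C$ and $\mu=\beta\lambda$. If $\lambda\cdot D>0$, this gives
$$\psi=\frac{\mathcal E(D)}{\lambda\cdot D}\,\lambda .$$
Emissions are thus allocated in proportion to electricity bills.

*2) Merit-Order Rule:* Let $\hat r_j=\max\{r_k:b_k\le b_j\}$. Let $H(D)$ be the minimum of $\hat r\cdot p$ under the constraints of (2). This rule is price-blind and is used only on trees.

**Proposition 1.** *If $G$ is a tree, the function $H$ of the merit-order rule satisfies (6). If all participants are convex, an equilibrium exists under the LMP-proportional rule on every $G$, and under the merit-order rule on every tree.*

**Theorem 1.**

*(a) The LMP-proportional rule has PoA at most $(1+\beta)^2$ on every $G$. So does the merit-order rule on every tree.*

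*(b) For every $G$ and every $R<(1+\beta)^2$, there is an instance with two periods and one lossless ES such that, under every rule, an equilibrium exists and every equilibrium costs more than $R\cdot\mathrm{OPT}^+$.*

The proofs are in Appendices A and B.

*Remark:* If the demand share were left uncharged, the proof of (a) would give the factor $1+\beta$. The second factor $1+\beta$ comes from recovering that share in every period through prices common to loads and ESs.

### B. Price-Blind Rules on Meshed Networks

By Theorem 1, bid values are not needed on radial networks. A single cycle changes this.

**Theorem 2.** *Let $G$ contain a cycle, and fix any price-blind rule. For every $R$, there is an instance on $G$ with two periods and one lossless ES that has the following equilibrium. Its social cost and its emissions both exceed $R$ times their values in the same market with the ES idle. In particular, $\mathrm{PoA}=\mathrm{PoA}^+=\infty$.*

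*If the network is restricted to a ring of $n\ge4$ lines with equal reactances, both ratios are still at least $\beta(n-1)/8$.*

The proof is in Appendix C. It builds two markets with the same merit order and the same dispatch at every demand. Cost sharing forces a high emission price at one of two buses. In one of the two markets, clean power at that bus is far cheaper than this price.

*Remark:* The theorem holds however small $\beta$ is. Its proof evaluates the rule only at nonzero, nonnegative net demands with no spill. It therefore also covers CEF and average-type rules that are defined only at such points.

### C. Aumann-Shapley Prices

**Theorem 3.** *For the prices (5):*

*(a) The exact ratio against schedules with nonnegative net demand is*
$$
\mathrm{PoA}^+=\begin{cases}
(1+\beta)^2,& G\text{ is a single bus},\\[2pt]
\dfrac{1+\beta}{1-\beta},& G\text{ is a tree},\ n\ge2,\ \beta<1,\\[6pt]
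\infty,&\text{otherwise}.
\end{cases}
$$

*(b) On every $G$, if all participants are linear, some equilibrium costs at most $(1+\beta)^2\,\mathrm{OPT}$.*

The proof is in Appendix D. The bound in (b) is tight by Theorem 1(b). In (a), only the benchmark must have nonnegative net demand. The equilibrium may export.

**Corollary 1.** *Let $G$ be a tree with $n\ge2$.*

*(a) If $\alpha>0$ and fuel costs are arbitrary nonnegative numbers, the optimal ratio is $1/\alpha^2$. Aumann-Shapley prices have $\mathrm{PoA}^+=1/(2\alpha-1)$ for $\alpha>1/2$, and $\mathrm{PoA}^+=\infty$ for $\alpha\le1/2$.*

*(b) If $\alpha=1/2$ and the units satisfy $\kappa\sigma_j\le\rho g_j$, Aumann-Shapley prices have $\mathrm{PoA}^+=1+\rho$.*

Both parts follow by substituting the values of $\beta$ given after (1).

*Remark:* A market with no carbon charge also has the ratio $1+\rho$. Its equilibria minimize fuel cost plus private cost, and the social cost is at most $1+\rho$ times that sum. The ratio is approached when an emitting unit is slightly cheaper than a clean one.

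TABLE I collects the results.

**TABLE I. Exact values of $\mathrm{PoA}^+$**

| Rule | Single bus | Tree, $n\ge2$ | With a cycle |
|---|---|---|---|
| Best rule (LMP-proportional) | $(1+\beta)^2$ | $(1+\beta)^2$ | $(1+\beta)^2$ |
| Best price-blind rule | $(1+\beta)^2$ | $(1+\beta)^2$ | $\infty$ |
| Aumann-Shapley, $\beta<1$ | $(1+\beta)^2$ | $(1+\beta)/(1-\beta)$ | $\infty$ |
| Aumann-Shapley, $\beta\ge1$ | $(1+\beta)^2$ | $\infty$ | $\infty$ |

## IV. Real-Time Energy Storage Bidding

An equilibrium presumes that each ES knows future prices. This section removes that assumption. All participants are ESs, and the LMP-proportional rule is used.

### A. Bidding and Clearing

Assume a known $\Gamma>0$ such that every bus always has an unlimited unit with bid at most $\Gamma$. Then every combined price lies in $[0,\overline\gamma]$, where $\overline\gamma=(1+\beta)\Gamma$.

Let $q_{st}\in[-Q_s,0]$ be the stored energy minus $Q_s$, and set $V_s=Q_s/(\overline\gamma\eta_s^d)$. Write $\gamma_{st}$ for the combined price at the bus of ES $s$. The exact drift-plus-penalty strategy of [1] is
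$$x_{st}=\operatorname*{arg\,min}_{-P_s/\eta_s^d\le x\le\eta_s^cP_s}\ \frac{(q_{st}+x)^2}{2V_s}+\gamma_{st}u_s(x),\qquad q_{s(t+1)}=q_{st}+x_{st}. \tag{8}$$
As in [1], no terminal condition is imposed on this strategy.

In (8), each ES acts as a convex participant in a one-period market. By Proposition 1, there are prices and quantities that satisfy (2), (7), and (8) simultaneously. The operator clears at any such point, without using future data.

*Remark:* In [1], the bid contains the current emission price, which is then approximated by its previous value. Here the ES submits only the quadratic term of (8). For a fixed $c$ in (7), clearing is an OPF in which each ES curve is divided by $1+\beta c$. Only the scalar $c$ remains to be determined.

### B. Performance Guarantee

**Theorem 4.** *Under this procedure, every stored energy stays in $[0,Q_s]$. Moreover:*

*(a) Take any sequence of period data and any feasible schedule $x^*$ in which the stored energy of ES $s$ stays in an interval of length $B_s\le Q_s$. Then*
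$$\frac1T\sum_tS_t(D_t)\le(1+\beta)^2\Big[\frac1T\sum_tW_t(D_t^*)+\Gamma\sum_s\Big(\frac{P_sB_s}{2Q_s}+\frac{9Q_s}{8T}\Big)\Big].$$

*(b) If the period data are independent and identically distributed on a finite set, then*
$$\frac1T\,\mathbb E\sum_tS_t(D_t)\le(1+\beta)^2\Big[\frac{\mathbb E\,\mathrm{OPT}}T+\Gamma\sum_s\Big(\frac{P_s^2}{2\eta_s^dQ_s}+\frac{Q_s}{2T}\Big)\Big],$$
*where* OPT *knows the whole sequence and uses the same ESs.*

The proof is in Appendix E. The prices here are produced by the market and depend on the actions of all ESs.

## V. Case Studies

The values below follow from the formulas above and involve no simulation. Both examples use $\alpha=1/2$.

### A. Size of the Guarantees

For the generator data of the 30-bus case in [1], the largest ratio of emission cost to fuel cost is $\rho=0.045/0.047$. TABLE II gives the guarantees for this value and for larger ones. They are worst cases over all instances with the given $\rho$, so they do not conflict with the gains observed in [1].

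**TABLE II. Values of $\mathrm{PoA}^+$ under the equal split**

| $\rho$ | $\beta$ | LMP-proportional | Aumann-Shapley, tree with $n\ge2$ | Price-blind, with a cycle |
|---|---|---|---|---|
| 0.96 | 0.32 | 1.75 | 1.96 | $\infty$ |
| 4 | 0.67 | 2.78 | 5 | $\infty$ |
| unrestricted | 1 | 4 | $\infty$ | $\infty$ |

### B. A Three-Bus Loop

Take market II of Appendix C on a triangle, with $w=0.01$ and $\beta=1/3$. The net demand is $(1,0.02,0)$. Bus 2 has unlimited clean power at cost 2, and its LMP is 1.495.

Along the integration path in (5), $\partial\mathcal E/\partial D_2$ equals 0 for $y<1/2$ and $\beta/w$ for $y>1/2$. The Aumann-Shapley price at bus 2 is therefore 16.67, and the combined price is 18.16. An ES facing this price is willing to buy fossil power at about nine times the cost of the clean power that it displaces. Under the LMP-proportional rule, the combined price at bus 2 is 1.98.

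## VI. Conclusion

This paper determines the worst-case efficiency of cost-sharing emission prices in the DC market of Section II. The main findings are:

- The best possible guarantee is $(1+\beta)^2$. LMP-proportional prices attain it, and they do so in real time up to additive terms.
- Price-blind allocation can be optimal on radial networks and has no finite guarantee on any other topology.
- For Aumann-Shapley prices on radial networks with at least two buses and unrestricted fuel costs, the equal split is exactly the point at which $\mathrm{PoA}^+$ becomes infinite.

The exact Aumann-Shapley ratio on trees against an exporting benchmark remains open for $\beta<1$. Line losses, minimum output limits, and market power are not covered.

## Appendix A: Proof of Proposition 1

*a) The merit-order rule.* The function $H$ is convex, nondecreasing, and piecewise linear for the same reasons as $C$. By (1), $\hat r_j\le\beta b_j$, so $H\le\beta C$.

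On a tree, every flow that satisfies nodal balance is a DC flow. Hence a feasible dispatch minimizes $b\cdot p$ if and only if some $\lambda\ge0$ satisfies the following conditions.

- For a unit $j$ at bus $i$, $p_j>0$ implies $b_j\le\lambda_i$, and $p_j<\overline P_j$ implies $b_j\ge\lambda_i$.
- If $\xi_i>0$, then $\lambda_i=0$.
- If the flow from $i$ to a neighbor $k$ is below its limit, then $\lambda_k\le\lambda_i$.

Define $\varphi(a)=\max(\{0\}\cup\{r_k:b_k\le a\})$. This function is nondecreasing, with $\varphi(b_j)=\hat r_j$, and $\varphi(0)=0$ by (1). Applying $\varphi$ to all bids and prices preserves the three conditions. So the market dispatch $p$ also minimizes $\hat r\cdot p$, and $H=\hat r\cdot p\ge r\cdot p=\mathcal E$.

*b) Existence.* The subgradients of $C_t$ and $H_t$ lie in a compact box in the nonnegative orthant. Consider the correspondence on tuples $(x,\lambda,\mu,c)$ with the following values, where $D_t=D_t(x)$.

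- Each $x_s$ is replaced by its best responses to the prices $\lambda_t+c_t\mu_t$.
- Each $(\lambda_t,\mu_t)$ is replaced by $\partial C_t(D_t)\times\partial H_t(D_t)$. For the LMP-proportional rule, only pairs with $\mu_t=\beta\lambda_t$ are kept.
- Each $c_t$ is replaced by the minimizers of $|c\,\mu_t\cdot D_t-\mathcal E_t(D_t)|$ over $c\in[0,1]$.

The prices are nonnegative, so each best-response problem is convex. All values are thus nonempty and convex, and the graph is closed by continuity. Kakutani's theorem gives a fixed point. There, $\mu_t\cdot D_t\ge\mathcal E_t(D_t)\ge0$, so the last minimum is zero. The fixed point is an equilibrium. ∎

## Appendix B: Proof of Theorem 1

*a) Upper bound.* For any $D'\in\mathbb R^n$, convexity gives $C(D)+\lambda\cdot(D'-D)\le C(D')$. By (6) and (7),
$$\psi\cdot(D'-D)\le c\,[H(D')-H(D)]\le\beta C(D').$$
Adding the two inequalities yields
$$C(D)+\gamma\cdot(D'-D)\le(1+\beta)C(D'). \tag{B.1}$$

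Let $h$ and $h^*$ be the total private costs of an equilibrium and of any schedule $x^*$. Summing the participants' optimality conditions gives
$$\sum_t\gamma_t\cdot(D_t^*-D_t)\ge h-h^*. \tag{B.2}$$
Hence $\sum_tC_t(D_t)+h\le(1+\beta)\sum_tC_t(D_t^*)+h^*$. The claim follows from $S\le(1+\beta)C$ and $C\le W$.

*Conventions for all constructions.* A *clean* unit has $r_j=0$. A *dirty* unit has $r_j=\beta b_j$, which is possible with $g_j\ge0$ because $\beta\le(1-\alpha)/\alpha$. Units and lines are unlimited unless a limit is stated. Unstated loads are zero. A bus with no listed unlimited unit receives a clean one whose bid exceeds all listed bids.

*b) Lower bound.* Fix $\delta>0$ and place everything at one bus. The ES is lossless and initially empty, with $P=Q=1$.

- Period 1 has load $N=\beta/\delta$, a clean unit with bid 0 and capacity $N$, and a dirty unit with bid 1.
- Period 2 has load $1+\delta$, a dirty unit with bid $a=(1+\delta)/(1+\beta)$, and a clean unit with bid $(1+\delta)a$.

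Under every schedule, the net demand is positive at this bus and zero elsewhere. So (4) determines the emission price at this bus.

If the ES charges $x\in[0,1]$ in period 1, the combined price in that period is at most $1+\beta x/(N+x)<1+\delta$. In period 2, it is always $(1+\beta)a=1+\delta$. The unique best response to any such prices is to charge 1 and then discharge 1. This schedule is therefore an equilibrium, and it is the only equilibrium schedule. It costs at least $1+\beta$.

With the ES idle, the planner serves period 1 for free and period 2 by the clean unit. Hence $\mathrm{OPT}^+\le(1+\delta)^3/(1+\beta)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

*a) The network.* Choose a cycle and a line $\{1,2\}$ on it. Let bus 3 be the other neighbor of bus 1 on the cycle. Regard the reactances as resistances, and let $w_i\in[0,1]$ be the potential of bus $i$ when buses 1 and 2 are held at potentials 0 and 1.

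Bus 3 is joined to bus 2 by a path that avoids bus 1. So $w:=w_3>0$ by the minimum principle. If the reactance of line $\{1,3\}$ tends to zero while all others equal 1, then $w\to0$. We may therefore fix an arbitrarily small $w\in(0,1/2)$. On a ring with equal reactances, $w=1/(n-1)$.

By the symmetry of the network Laplacian, the flow on line $\{1,2\}$ under a balanced injection $z$ is a fixed nonzero multiple of $\sum_iw_iz_i$. Give only this line a finite limit, chosen so that its constraint reads
$$\Big|\sum_iw_iz_i\Big|\le w .$$

*b) Two markets.* Put clean units with bids $b_1$ and $b_2$ at buses 1 and 2, and a dirty unit with bid 1 at bus 3. Every other bus has a clean unit with bid $2/w$. Consider
$$\text{I}:\ (b_1,b_2)=\Big(w,\ \frac1w-\frac12\Big),\qquad \text{II}:\ (b_1,b_2)=\Big(1-\frac w2,\ 2\Big).$$
Both pairs satisfy
$$0<b_1<1<b_2<2/w,\qquad wb_2<1<(1-w)b_1+wb_2. \tag{C.1}$$
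Indeed, the last expression equals $1+w/2-w^2$ in market I and $1+w/2+w^2/2$ in market II. The two markets have the same network, capacities, emission rates, and merit order.

*c) The dispatch maps coincide.* At a demand $Y\in\mathbb R^n$, the dual prices for minimizing $b\cdot p$ have the form $\lambda_i=(1-w_i)\lambda_1+w_i\lambda_2$. The dual problem is
$$\max\ \lambda\cdot Y-w|\lambda_2-\lambda_1|\quad\text{s.t.}\quad 0\le\lambda_1\le b_1,\quad 0\le\lambda_2\le b_2,\quad (1-w)\lambda_1+w\lambda_2\le1 .$$
The constraints at the other buses follow from these. The objective is linear on each side of the diagonal $\lambda_1=\lambda_2$. By (C.1), one of the following six points is therefore optimal:
$$(0,0),\quad(b_1,0),\quad(b_1,b_1),\quad\Big(b_1,\frac{1-(1-w)b_1}{w}\Big),\quad\Big(\frac{1-wb_2}{1-w},b_2\Big),\quad(0,b_2).$$
At the fourth point, $1<\lambda_2<b_2$. At the fifth, $0<\lambda_1<b_1$.

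A feasible dispatch minimizes $b\cdot p$ exactly when it satisfies complementary slackness with one of these points. This means that:

- only units whose bid equals their nodal price produce;
- only buses with zero price spill;
- $\sum_iw_iz_i=-w\operatorname{sign}(\lambda_2-\lambda_1)$ if $\lambda_1\ne\lambda_2$.

At the six points, the units whose bid equals their price are those at the buses $\emptyset$, $\{1\}$, $\{1\}$, $\{1,3\}$, $\{2,3\}$, and $\{2\}$, in both markets. The buses with zero price and the sign of $\lambda_2-\lambda_1$ also agree. Hence the two markets have the same least-cost dispatches for every $Y$. Their emission rates agree, so their solutions of (2) agree too. A price-blind rule cannot distinguish them.

*d) A forced high price.* Let $D^\circ=(1,2w,0,\dots,0)$. The dispatch $(p_1,p_2,p_3)=(2w,0,1)$ with no spill is balanced and has $\sum_iw_iz_i=-w$. It is the only feasible dispatch complementary to the fourth point, so it is the unique optimum. Thus $\mathcal E(D^\circ)=\beta$ and $C(D^\circ)\le2$.

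Take a vector $\psi$ that the rule admits at $D^\circ$. It is admissible in both markets, and (4) gives
$$\psi_1+2w\psi_2=\beta .$$
If $\psi_1\ge\beta/2$, choose market I, bus $i=1$, and $m=\beta/2$. Otherwise $\psi_2\ge\beta/(4w)$, and we choose market II, bus $i=2$, and $m=\beta/(4w)$. In both cases,
$$\psi_i\ge m,\qquad m/b_i\ge\beta/(8w). \tag{C.2}$$

*e) The instance.* Place a lossless, initially empty ES with $P=Q=N$ at bus $i$. Period 1 has no load and has a dirty unit with bid $m/(1+\beta)$ at bus $i$. Period 2 is the chosen market, with fixed load $D^\circ$ plus $N$ at bus $i$.

Let the ES charge $N$ in period 1 and discharge $N$ in period 2. In period 1, only bus $i$ has nonzero net demand, so (4) makes its combined price exactly $m$. In period 2, the net demand is $D^\circ$, and the combined price at bus $i$ is at least $m$. The schedule is therefore an equilibrium. Its cost is at least $Nm$, and its total $\mathcal E$ is at least $\beta Nm/(1+\beta)$.

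With the ES idle, period 1 costs nothing. In period 2, the extra load can be served locally, so $C\le2+Nb_i$. By (3),
$$S\le(1+\beta)(2+Nb_i),\qquad \mathcal E\le\beta(2+Nb_i).$$
Emissions are proportional to $\mathcal E$. So the equilibrium cost and emissions are both at least
$$\frac{Nm}{(1+\beta)(2+Nb_i)}$$
times their idle values. By (C.2), this factor exceeds $R$ for small $w$ and large $N$.

Finally, $\mathrm{OPT}^+\le S(D^\circ)+Nb_i$. Letting $N\to\infty$ gives $\mathrm{PoA}^+\ge\beta/(8w)$, which proves the bound for rings. ∎

## Appendix D: Proof of Theorem 3

*a) Marginal emissions on a tree.* We first show that, on a tree,
$$\text{for every }\nu\in\partial\mathcal E(Y)\text{ there is }\lambda'\in\partial C(Y)\text{ with }0\le\nu\le\beta\lambda'. \tag{D.1}$$

Add a ground node, with an arc for each unit and a spill arc for each bus. Then (2) is a minimum-cost flow problem, and its bases are spanning trees of the enlarged graph. The full-dimensional critical regions of the lexicographically optimal bases cover $\mathbb R^n$.

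For a fixed basis, increasing $Y_i$ changes the flow only on the basis path from the ground to bus $i$. This path contains exactly one unit arc or spill arc. Hence, in the corresponding region, $(\partial C/\partial Y_i,\ \partial\mathcal E/\partial Y_i)$ equals $(b_j,r_j)$ for some $j$, or equals $(0,0)$. By (1), $0\le\nabla\mathcal E\le\beta\nabla C$ there.

Since $C$ is convex, its gradient in a region is a subgradient at every point of that closed region. Taking convex combinations over the regions that contain $Y$ proves (D.1).

*b) Upper bounds.* Let $f(y)=C(yD)$. This function is convex and nonnegative, with $f(0)=0$, so $f'\ge0$ on $(0,1)$. Wherever $f$ is differentiable, every $\lambda'\in\partial C(yD)$ satisfies $\lambda'\cdot D=f'(y)$. For $D'\ge0$, (D.1) and the subgradient inequality give
$$\nu(y)\cdot D'\le\beta\lambda'\cdot D'\le\beta\,[C(D')-f(y)+yf'(y)]\le\beta\,[C(D')+f'(y)].$$
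Integrating gives $\psi\cdot D'\le\beta\,[C(D')+C(D)]$. Together with (4), this yields
$$
\begin{aligned}
S(D)+\gamma\cdot(D'-D)&=C(D)+\lambda\cdot(D'-D)+\psi\cdot D'\\
&\le(1+\beta)C(D')+\beta C(D).
\end{aligned}\tag{D.2}
$$
Sum over $t$, and use (B.2), $C\le S$, and $C\le W$. We obtain
$$(1-\beta)\sum_tS_t(D_t)+h\le(1+\beta)\sum_tW_t(D_t^*)+h^* .$$
Thus $\mathrm{PoA}^+\le(1+\beta)/(1-\beta)$ on trees when $\beta<1$.

Now let $G$ be a single bus. If $D>0$, then (4) forces $\psi$ to equal the LMP-proportional price, so (B.1) holds. If $D\le0$, then $S(D)=C(D)=0$, and (D.2) reduces to (B.1) for $D'\ge0$. Appendix B then gives $\mathrm{PoA}^+\le(1+\beta)^2$, and Theorem 1(b) gives equality.

*c) Lower bound on trees.* Choose adjacent buses 1 and 2, and give their line the limit 1. Fix $\varepsilon>\max\{0,\beta-1\}$ and a small $\delta>0$. Each of the two buses has an ES with $P=1+\varepsilon$, $Q=2+\varepsilon$, initial energy 1, $\eta^d=1$, and a charging efficiency $\eta$ chosen below.

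In period 1, bus 1 has load 1, a clean unit with bid 0 and capacity 1, and a dirty unit with bid 1. Bus 2 has a clean unit with bid $1+\delta$. Let ES 1 discharge $1-\delta$, and let ES 2 withdraw $1+\varepsilon$. The net demand at the two buses is $(\delta,1+\varepsilon)$, and their LMPs are $(1,1+\delta)$.

Along the integration path, the dirty unit starts at $y_0=1/(1+\varepsilon+\delta)$, and the line saturates at $y_1=1/(1+\varepsilon)$. The gradient of $\mathcal E$ at the two buses is $(0,0)$ for $y<y_0$, $(\beta,\beta)$ for $y_0<y<y_1$, and $(\beta,0)$ for $y>y_1$. The combined prices at buses 1 and 2 are therefore
$$v=1+\beta(1-y_0),\qquad v'=1+\delta+\beta(y_1-y_0).$$

Period 2 repeats period 1 with the two buses exchanged. Set
$$\eta=(v'+\delta)/v,\qquad L=\eta(1+\varepsilon)-(1-\delta).$$
After two periods, each ES has gained the energy $L$. As $\delta\to0$,
$$v\to1+\frac{\beta\varepsilon}{1+\varepsilon},\qquad v'\to1,\qquad vL\to\frac{\varepsilon(1+\varepsilon-\beta)}{1+\varepsilon}>0 .$$
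So $\eta<1$ and $0<L<P$ for small $\delta$.

In period 3, each of the two buses has load $L+\delta$, a dirty unit with bid $v/(1+\beta)$ and capacity $2\delta$, and a clean unit with bid $v/(1+\beta)+\delta$. Let each ES discharge $L$. The remaining demand is $\delta$ at each bus. The dirty units are marginal along the whole integration path, so both combined prices equal $v$.

These schedules respect all ES limits. Each ES charges at full power at the price $v'<\eta v$ and discharges at the price $v$. Its action therefore minimizes $\gamma_{st}u_s(x)-vx$ over the power range in every period. It also has $\sum_tx_{st}=0$, whereas every feasible schedule has $\sum_tx_{st}\ge0$. Hence it minimizes the total payment, and we have an equilibrium.

In each of periods 1 and 2, the unit with bid $1+\delta$ produces $\varepsilon$. So the equilibrium costs at least $2\varepsilon$. With both ESs idle, these periods cost nothing, and period 3 costs $2vL/(1+\beta)+O(\delta)$. Letting $\delta\to0$ gives
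$$\mathrm{PoA}^+\ge\frac{(1+\beta)(1+\varepsilon)}{1+\varepsilon-\beta}.$$
As $\varepsilon$ decreases to $\max\{0,\beta-1\}$, this bound tends to $(1+\beta)/(1-\beta)$ if $\beta<1$, and to infinity otherwise. Theorem 2 covers graphs with a cycle. This proves (a).

*d) The best equilibrium.* Define the potential
$$\Phi(D)=\int_0^1\frac{\mathcal E(yD)}{y}\,dy .$$
Since $\mathcal E(yD)\le\beta C(yD)\le\beta yC(D)$, we have $0\le\Phi\le\beta C$.

The functions $D\mapsto\mathcal E(yD)/y$ share a Lipschitz constant. For such a family, the generalized gradient of the integral is contained in the integral of the generalized gradients [17, Theorem 2.7.2]. So every element of $\partial\Phi(D)$ has the form (5).

Let $x$ minimize $J(x)=\sum_t(C_t+\Phi_t)(D_t(x))+h(x)$, where $h$ is the total private cost. Write $D_t=D_t(x)$. Moving from $x$ toward any feasible $x'$ cannot decrease $J$. The maps $D_t(\cdot)$ are affine and $h$ is convex, so
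$$\max_{\lambda_t\in\partial C_t(D_t),\ \psi_t\in\partial\Phi_t(D_t)}\ \Big\{\sum_t(\lambda_t+\psi_t)\cdot(D_t(x')-D_t)+h(x')-h(x)\Big\}\ge0 .$$
The expression is affine in the prices and convex in $x'$. Both range over compact convex sets. By the minimax theorem, one choice of prices makes the expression nonnegative for every $x'$. Varying one participant at a time shows that $x$ and these prices form an equilibrium.

For every schedule $x^*$, the cost of this equilibrium is at most
$$(1+\beta)J(x)\le(1+\beta)J(x^*)\le(1+\beta)^2\Big[\sum_tC_t(D_t^*)+h^*\Big].$$
Since $C\le W$, this proves (b). ∎

## Appendix E: Proof of Theorem 4

We drop the index $s$ when treating one ES. Let $\hat P=P/\eta^d$, so that every action has absolute value at most $\hat P$.

*a) Feasibility.* This step is as in [1]. If $x_t>0$, optimality in (8) gives $q_t<q_{t+1}\le-V\gamma_t/\eta^c\le0$. If $x_t<0$, it gives $q_t>q_{t+1}\ge-V\gamma_t\eta^d\ge-Q$. By induction, $q_t\in[-Q,0]$.

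*b) A pathwise inequality.* The function $\gamma_tu(\cdot)$ is convex, and the quadratic term of (8) has derivative $q_{t+1}/V$ at $x_t$. So any $x_t^*$ in the power range satisfies
$$\gamma_t\,[u(x_t)-u(x_t^*)]\le q_{t+1}(x_t^*-x_t)/V .$$
Let $\Delta=\sum_tq_{t+1}(x_t^*-x_t)$. Summing (B.1) over $t$ and using (3) gives
$$\sum_tS_t(D_t)\le(1+\beta)^2\Big[\sum_tW_t(D_t^*)+\Gamma\sum_s\frac{\eta_s^d\Delta_s}{Q_s}\Big]. \tag{E.1}$$
We also use the identity
$$\sum_tq_{t+1}x_t=\tfrac12(q_{T+1}^2-q_1^2)+\tfrac12\sum_tx_t^2. \tag{E.2}$$

*c) Arbitrary data.* Let $a_t$ be the stored energy under $x^*$, measured from the midpoint of its interval. Then $|a_t|\le B/2$ and $x_t^*=a_{t+1}-a_t$. Summation by parts gives
$$\sum_tq_{t+1}x_t^*=q_{T+1}a_{T+1}-q_1a_1-\sum_tx_ta_t .$$
Subtract (E.2), and use $q_{T+1}a_{T+1}-q_{T+1}^2/2\le a_{T+1}^2/2$. Then
$$\Delta\le\frac{B^2}8+\frac{QB}2+\frac{Q^2}2+\frac{T\hat PB}2\le\frac{9Q^2}8+\frac{T\hat PB}2 .$$
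Substituting into (E.1) proves (a).

*d) Independent data.* Let $\omega_t$ be the data of period $t$, and let $x^{\mathrm{opt}}$ attain OPT. For each value $\omega$ of positive probability, define
$$\bar x(\omega)=\frac1T\sum_t\mathbb E\,[x_t^{\mathrm{opt}}\mid\omega_t=\omega].$$
This action lies in the power range. The terminal condition gives $\mathbb E\,\bar x(\omega_1)\ge0$ for each ES.

Apply (E.1) with $x_t^*=\bar x(\omega_t)$. The function $W$ is convex and nondecreasing, and the withdrawals are convex. So $W$ is convex in the ES actions, and Jensen's inequality gives
$$\mathbb E\sum_tW_t(D_t^*)\le\mathbb E\,\mathrm{OPT}.$$

By (E.2) and $q_{t+1}=q_t+x_t$,
$$\Delta\le\sum_tq_tx_t^*+\sum_t\Big(x_tx_t^*-\frac{x_t^2}2\Big)+\frac{Q^2}2\le\sum_tq_tx_t^*+\frac{T\hat P^2}2+\frac{Q^2}2 .$$
The variable $q_t\le0$ is independent of $\omega_t$, so $\mathbb E[q_tx_t^*]\le0$. Taking expectations in (E.1) proves (b). ∎
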